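# Truncation Error of Variational Inference for Beta Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the error of mean-field variational inference for the beta process depends on the truncation level. For $N$ observations in $D$ dimensions drawn from the linear-Gaussian feature model, with mass parameter proportional to $D$, the smallest KL divergence to the posterior attainable with $K\le\sqrt N$ atoms has order $ND/\ln(2+K/D)$. As a result, the variational solution does not stabilize at the truncation level that suffices for the model. The exact posterior uses $O(D\ln N)$ atoms, while every near-optimal untruncated mean-field approximation uses at least $DN^{c}$ for some $c>0$. Keeping the dependence among the features of each observation reduces the divergence to $O(D^2\ln^2N)$.

## 1. Introduction

The beta process (Hjort, 1990) and the related Indian buffet process (Griffiths & Ghahramani, 2006) let the data decide how many latent features a model uses. Doshi-Velez et al. (2009) and Paisley et al. (2011) developed mean-field algorithms for these priors, in which the variational distribution is truncated at $K$ atoms. To guide the choice of $K$, both papers bound the distance between the marginal distributions of the data under the truncated and infinite priors. This distance decays exponentially, and Paisley et al. (2012), Campbell et al. (2019) and Nguyen et al. (2020) have since built a general theory of such bounds. In practice one takes $K$ large enough for the bound to be small, and expects the optimization to leave surplus atoms unused.

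These bounds concern the model, and do not say what the variational objective does with surplus atoms. Turner & Sahani (2011) observed that this objective pulls parameters toward regions where it is tight. Shah et al. (2015) found experimentally that the most important dependence to retain in beta process models is among the local variables of one observation. Existing theory mostly fixes the components or their number. Zhong et al. (2025) give sharp mean-field errors for topic models and blockmodels with given component parameters. Ghorbani et al. (2019) exhibit an instability with a fixed number of topics. Pham et al. (2026) describe how surplus components empty or merge in mixtures of fixed order.

In this paper, we find the order of the error of the best mean-field approximation as a function of $K$, with the features learned and the data drawn from the model itself. The error decays like the reciprocal of a logarithm. Additional atoms therefore keep improving the objective long after they have ceased to matter to the posterior, and the optimum uses polynomially many of them. To our knowledge, neither bound on this error was previously known.

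We obtain the upper bound by spending the surplus atoms on a code for combinations of true features. The lower bound shows that no other use of them is substantially better.

## 2. Beta Process Feature Models

### 2.1. The Stick-Breaking Construction

Paisley et al. (2010) construct a beta process with concentration $\alpha$ and mass $\gamma$ as

$$H=\sum_{i=1}^\infty\sum_{j=1}^{C_i}V_{ij}^{(i)}\prod_{l=1}^{i-1}(1-V_{ij}^{(l)})\,\delta_{\omega_{ij}},\qquad C_i\overset{iid}\sim\text{Poisson}(\gamma),\quad V_{ij}^{(l)}\overset{iid}\sim\text{Beta}(1,\alpha),\tag{1}$$

with i.i.d. locations $\omega_{ij}$. We list the atoms round by round and write $H=\sum_k\pi_k\delta_{\omega_k}$. The weights form a Poisson process on $(0,1)$ with intensity $\alpha\gamma u^{-1}(1-u)^{\alpha-1}$ (Paisley et al., 2012).

### 2.2. A Linear-Gaussian Model

We use the binary feature likelihood of Griffiths & Ghahramani (2006) and Doshi-Velez et al. (2009). The data $X=(x_1,\dots,x_N)$ lie in $\mathbb R^D$, and

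$$\omega_k\sim\mathcal N(0,s^2I/D),\qquad z_{nk}\sim\text{Bernoulli}(\pi_k),\qquad x_n\sim\mathcal N\Big(\sum_kz_{nk}\omega_k,\ I\Big).\tag{2}$$

We fix any $\alpha,\kappa,s>0$ and let $D\to\infty$ with

$$\gamma=\kappa D,\qquad D^4\le N\le\exp(D^{1/25}).\tag{3}$$

Thus a feature has length about $s$, and an observation has $\kappa D$ features on average. The letters $c$ and $C$ denote positive constants that depend only on $(\alpha,\kappa,s)$ and may change between lines.

The expected number of ones after round $R$ is $N\gamma(\alpha/(1+\alpha))^R$. Hence, with prior probability tending to one, only the first $CD\ln N$ atoms are used. Averaging the posterior over the data gives the prior, so the posterior probability of this event also tends to one in probability.

## 3. Variational Inference for the Model

### 3.1. Variational Families

For $K\in\{1,2,\dots,\infty\}$, let $\mathcal Q_K$ contain the distributions

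$$Q=q(H)\prod_{n,k}\text{Bernoulli}(z_{nk}|\phi_{nk}),\qquad \phi_{nk}=0\ \text{ for }k>K,\tag{4}$$

where $q(H)$ is any distribution on the variables in (1). Our upper bounds use a fully factorized $q(H)$, so requiring that factorization changes none of the results. For comparison, let $\mathcal S_K$ contain the distributions $q(H)\prod_nq(z_n)$ under which $z_{nk}=0$ for $k>K$.

We study the error of $Q$ and the number of atoms that it uses,

$$\Delta(Q)=\text{KL}\big(Q\,\|\,p(H,Z|X)\big)=\ln p(X)-\mathcal L(Q),\qquad K_+(Q)=\mathbb E_Q\,\#\{k:z_{nk}=1\text{ for some }n\},$$

where $\mathcal L$ is the variational lower bound.

### 3.2. The Gap for One Observation

Let $H^*$ consist of the atoms of the generating process with $\pi_k>N^{-2}$. Call the atoms in $\mathcal C=\{k:1/4\le\pi_k\le3/4\}$ *common*. We say that $H^*$ is *regular* if its atoms satisfy:

- **(R1)** $\big||\omega_k|-s\big|\le D^{-1/4}$ and $|\langle\omega_k,\omega_l\rangle|\le D^{-1/4}$ for all $k\ne l$.
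- **(R2)** For each $i\ge1$, at most $CD$ atoms have $2^{-i}<\pi_k\le2^{1-i}$, and the matrix with these atoms as columns has operator norm at most $C$.
- **(R3)** $\sum_{k\ne l\in\mathcal C}\langle\omega_k,\omega_l\rangle^2\ge cD$.

These conditions hold with probability tending to one (Appendix A1). Fix a regular $H^*$, and let $x$ be one observation generated from it. Its mean $\mu$ and covariance satisfy $|\mu|^2\le CD$ and $\text{Cov}(x)\preceq v_0I$ for a constant $v_0\ge1$.

A *dictionary* $\mathcal A$ is a finite list of weights $p_j\in(0,1)$ and vectors $a_j\in\mathbb R^D$. We write $A$ for the matrix with columns $a_j$, and define

$$f_{\mathcal A}(x)=\min_\phi\Big\{\tfrac12\mathbb E_\phi|x-Az|^2+\sum_j\text{KL}(\phi_j\|p_j)\Big\},\qquad G(\mathcal A)=\mathbb Ef_{\mathcal A}(x)-f_*.\tag{5}$$

Here the $z_j$ are independent $\text{Bernoulli}(\phi_j)$ variables, and $f_*=-\mathbb E\ln p(x|H^*)-\frac D2\ln2\pi\le CD$.

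Let $P_{\mathcal A}$ be the joint law of $(x,z)$ in the model with dictionary $\mathcal A$. Let $Q_{\mathcal A}$ draw $x$ from $H^*$ and then $z$ from the minimizer in (5). Then

$$G(\mathcal A)=\text{KL}(Q_{\mathcal A}\|P_{\mathcal A}).\tag{6}$$

The gap $G$ charges a dictionary both for fitting the data poorly and for having a posterior that is far from factorized.

## 4. Truncated Variational Posteriors

Write $\Lambda_K=\ln(2+K/D)$.

**Theorem 1** *Let the data be drawn from (1) and (2) in the regime (3). There are constants $c,C,\beta>0$ such that the following hold together with probability tending to one.*

*(a) For every $1\le K\le\sqrt N$,*

$$c\,\frac{ND}{\Lambda_K}\ \le\ \inf_{Q\in\mathcal Q_K}\Delta(Q)\ \le\ C\,\frac{ND}{\Lambda_K}.$$

*The lower bound also holds for every $Q\in\mathcal Q_\infty$ with $K_+(Q)\le K$.*

*(b) For every $K\le\infty$, every $Q\in\mathcal Q_K$ with $\Delta(Q)\le2\inf_{\mathcal Q_K}\Delta$ satisfies*

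$$K_+(Q)\ \ge\ D\Big[\Big(\frac{\min(K,\sqrt N)}{D}\Big)^{\beta}-3\Big].$$

*In particular, $K_+(Q)\ge D(N^{\beta/4}-3)$ when $K\ge\sqrt N$.*

*(c) For every $K\ge CD\ln N$, we have $\inf_{Q\in\mathcal S_K}\Delta(Q)\le CD^2\ln^2N$.*

At the level $K=CD\ln N$ suggested by the prior bound, the error per observation has order $D/\ln\ln N$. Raising $K$ to $\sqrt N$ lowers it to order $D/\ln N$. Almost all of the error at the suggested level can therefore be removed by atoms that the exact posterior does not need. Part (c) identifies the cause as the factorization over $k$, in agreement with the experiments of Shah et al. (2015).

The lower bound in (a) depends on the prior for the weights only through $p(X)$. It holds unchanged for other representations of the same process, such as that of Teh et al. (2007) when $\alpha=1$.

Theorem 1 follows from a statement about dictionaries, in which the weights and vectors are unrestricted.

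**Theorem 2** *Let $H^*$ be regular and $D$ sufficiently large. For $1\le K\le\exp(D^{1/25})$,*

$$cD/\Lambda_K\ \le\ \inf\{G(\mathcal A):\mathcal A\text{ has at most }K\text{ atoms}\}\ \le\ CD/\Lambda_K.$$

*The upper bound is achieved by a dictionary with all $|a_j|^2\le CD$.*

We prove both theorems in the appendix.

## 5. A Discussion of the Two Bounds

### 5.1. The Upper Bound

We divide the true atoms at random into about $D/b$ blocks. For each block we sample $e^{O(b)}$ on/off patterns, and make the sum of each pattern a new, rare atom. An observation is then described by one such atom per block, using indicator variational distributions. At the right list size this description has essentially the optimal length. Independent Bernoulli variables waste a constant number of nats in selecting exactly one atom from a list, which gives a gap of $O(D/b)$ with $De^{O(b)}$ atoms.

The coding view of the variational objective goes back to Hinton & Zemel (1994). The dictionary is a sparse superposition code (Joseph & Barron, 2012; Venkataramanan et al., 2014), with patterns of true features in place of Gaussian codewords. The main work, in Appendix A5, is to keep the loss per block bounded for this non-Gaussian source.

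### 5.2. The Lower Bound

All projections below are orthogonal, and the *corank* of a projection is the dimension of its kernel. In each lemma, $H^*$ is regular and $D$ is sufficiently large. The first says that a dictionary with a small gap approximately generates the data from independent features.

**Lemma 1** *For every $\delta>0$ there is $c_\delta>0$ with the following property. Suppose $\mathcal A$ has at most $K\le\exp(D^{1/25})$ atoms and $G(\mathcal A)\le c_\delta D/\Lambda_K$. Then there are a set of atoms $T$ and a projection $\Pi$ of corank at most $\delta D$ such that*

$$y=\sum_{j\in T}(z_j'-p_j)\Pi a_j,\qquad z_j'\sim\text{Bernoulli}(p_j)\text{ independently},$$

*has $\text{Cov}(y)\preceq4v_0I$. Moreover, there is a coupling with $\mathbb E|x-\mu-y-g|^2\le\delta D$, where $g\sim\mathcal N(0,I)$ is independent of $y$.*

Say that $\mathcal A$ *$\eta$-contains the common atoms* if there is a projection $\Pi$ of corank at most $\eta D$ such that, for all but $\eta D$ indices $k\in\mathcal C$, some $j$ satisfies

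$$1/5\le p_j\le4/5,\qquad\min_\pm|\Pi a_j\pm\omega_k|^2\le\eta.$$

**Lemma 2** *For every $\eta>0$ there is $\delta>0$ such that the conclusion of Lemma 1 implies that $\mathcal A$ $\eta$-contains the common atoms.*

**Lemma 3** *There is $\eta>0$ such that every dictionary that $\eta$-contains the common atoms has $G(\mathcal A)\ge\eta D$.*

Together the lemmas give $G(\mathcal A)\ge\min(c_\delta D/\Lambda_K,\eta D)$, which is the lower bound of Theorem 2. Lemma 3 and the upper bound have a further consequence. Once $K/D$ exceeds a constant, a near-optimal dictionary must omit a constant fraction of the true common features.

## 6. Conclusion

We have shown that the variational truncation error for a beta process model decays logarithmically, although the truncation error of the model decays exponentially. The number of features used by the mean-field optimum is then driven by the truncation level, even when the model is correct.

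The results concern global and near-global optima of the exact objective, with known hyperparameters and noise variance. They do not describe the local optima reached by coordinate ascent, and we have not identified the best exponent $\beta$. The real-valued feature weights and the Poisson likelihood used in the experiments of Paisley et al. (2011) are not covered.

## Appendix

Notation introduced in a section of the appendix is local to it. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

### A1. Standard Tools and Typical Draws

We repeatedly use the variational inequality

$$\mathbb E_QF\le\text{KL}(Q\|P)+\ln\mathbb E_Pe^F.\tag{7}$$

Talagrand (1996) showed that any law $\nu$ can be coupled with $\mathcal N(m,I)$ at mean squared distance at most $2\,\text{KL}(\nu\|\mathcal N(m,I))$.

From Boucheron et al. (2013) we use the Efron–Stein, Gaussian Poincaré, Hoeffding and bounded differences inequalities, and the subadditivity of $\text{Ent}(Y)=\mathbb EY\ln Y-\mathbb EY\ln\mathbb EY$ over independent coordinates. We also use Herbst's argument: if $\text{Ent}(e^{\lambda F})\le v\lambda^2\mathbb Ee^{\lambda F}$ for $0<\lambda\le\lambda_0$, then $\ln\mathbb Ee^{\lambda(F-\mathbb EF)}\le v\lambda^2$ in the same range.

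**Regularity.** The weights of $H^*$ lie in $O(\ln N)$ dyadic intervals, each containing a Poisson number of atoms with mean at most $CD$. Poisson tails and the usual norm bound for Gaussian matrices give (R2), with failure probability $e^{-cD}$ per interval. Gaussian tails and a union bound give (R1). With probability tending to one, $cD\le|\mathcal C|\le CD$. The sum in (R3) then has conditional mean at least $cD$ and variance $O(1)$, which gives (R3).

**Consequences.** Summing (R2) over the intervals gives the bounds on $\mu$ and $\text{Cov}(x)$ in Section 3.2. For $\rho\le1/2$, it also gives

$$\#\{k:\pi_k\ge\rho\}\le CD\ln\tfrac1\rho,\qquad\sum_{\pi_k\ge\rho}\omega_k\omega_k^T\preceq C\ln\tfrac1\rho\,I,\qquad\sum_{\pi_k<\rho}\pi_k|\omega_k|^2\le C\rho D.\tag{8}$$

Finally, $\mathbb E|x|^2\le CD$ and

$$\text{Var}|x|^2\le C\Big(|\mu|^2+\|\text{Cov}(x)\|_F^2+\sum_k\pi_k|\omega_k|^4\Big)\le CD.$$

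### A2. Proof of Lemma 1

Write $P,Q,G$ for $P_{\mathcal A},Q_{\mathcal A},G(\mathcal A)$. Whenever $p_j>1/2$, replace $(z_j,p_j,a_j)$ by $(1-z_j,1-p_j,-a_j)$. This adds a constant offset $a_0$ to $Az$ and leaves $y$ unchanged, so we assume $p_j\le1/2$.

Fix a small $\varepsilon>0$, and put $w=\lfloor\varepsilon D/\Lambda_K\rfloor$ and $R^2=D/w\ge1$. For large $D$, taking $c_\delta=\varepsilon^3/2$ ensures $G\le\varepsilon^2w$. The constants below do not depend on $\varepsilon$.

By (6), the chain rule and Talagrand's inequality, $\text{KL}(Q_z\|P_z)\le G$, and under $Q$ we may write

$$x=a_0+Az+g+e,\qquad\mathbb E|e|^2\le2G,\tag{9}$$

with $g\sim\mathcal N(0,I)$ independent of $z$. In particular, $\text{tr}\,\text{Cov}_Q(Az)\le CD$.

**Step 1: controlling the atoms.** We find a projection $\Pi$ of corank at most $w$ with

$$\sum_jp_j\min(|\Pi a_j|^2,R^2)\le CD.\tag{10}$$

We start with the symmetrization used for concentration functions (Esseen, 1968). Let $\tau^2=cw/D$ with $c\le1$ small, let $z^1,z^2$ be independent with law $P_z$, and let $\theta\sim\mathcal N(0,\tau^2I)$. Applying (7) with $Q_z\otimes Q_z$ gives

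$$\begin{aligned}e^{-w/25}\le e^{-2G-C\tau^2D}&\le\mathbb Ee^{-\tau^2|A(z^1-z^2)|^2/2}\\&=\mathbb E_\theta\prod_j\big[1-2p_j(1-p_j)(1-\cos\langle\theta,a_j\rangle)\big]\\&\le\mathbb E_\theta\exp\Big\{-\sum_jp_j(1-\cos\langle\theta,a_j\rangle)\Big\}=\mathbb Ee^{-\tau^2|Y|^2/2}.\end{aligned}\tag{11}$$

Here $Y$ is compound Poisson, with jumps $a_j$ and $-a_j$ each at rate $p_j/2$.

Write $Y=\sum_{i\le w}\sigma_iY_i$, where the $Y_i$ are i.i.d. with all rates divided by $w$, and the $\sigma_i$ are independent random signs. Let $d_i$ be the distance from $Y_i$ to the span of its predecessors. The $i$th Gram–Schmidt coordinate of $Y$ is $\sigma_id_i$ plus a term involving only later signs. For at least one value of $\sigma_i$, its absolute value is at least $d_i$. Averaging over $\sigma_1,\sigma_2,\dots$ in turn, and then over $Y_w,Y_{w-1},\dots$, gives

$$\mathbb Ee^{-\tau^2|Y|^2/2}\le\mathbb E\prod_i\frac{1+e^{-\tau^2d_i^2/2}}2\le\Big(\sup_\Pi\mathbb E\,\frac{1+e^{-\tau^2|\Pi Y_1|^2/2}}2\Big)^w,$$

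with the supremum over projections of corank at most $w$. Since $2/25<3/32$, there is a $\Pi$ for which $\xi=\tau\Pi Y_1$ satisfies $\mathbb E[1-e^{-|\xi|^2/2}]<3/32$.

Suppose that $\sum_j(p_j/w)\min(\tau^2|\Pi a_j|^2,1)>1$. By the last identity in (11), lowering jump rates can only decrease $\mathbb E[1-e^{-|\xi|^2/2}]$. We may thus reduce to one of two cases.

- All jumps of $\xi$ are longer than one and their total rate is $1/2$. The event of exactly one jump contributes at least $\frac12e^{-1/2}(1-e^{-1/2})>3/32$.
- All jumps have length at most one and $\mathbb E|\xi|^2=1/2$. Then $\mathbb E|\xi|^4\le5/4$, and the expectation is at least $\frac14-\frac5{32}=\frac3{32}$.

Both cases are contradictory, and (10) follows.

Let $T=\{j:|\Pi a_j|\le R\}$, with complement $U$. By (10), $\sum_Up_j\le Cw$, and the matrix $\sum_Tp_j\Pi a_ja_j^T\Pi$ has trace at most $CD$. Add its $w$ leading eigenvectors to the kernel of $\Pi$. The vectors $b_j=\Pi a_j$ for $j\in T$ now satisfy

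$$|b_j|\le R,\qquad\sum_Tp_j|b_j|^2\le CD,\qquad\sum_Tp_jb_jb_j^T\preceq CR^2I.\tag{12}$$

**Step 2: the atoms in $U$ carry little information.** By (7), $\mathbb E_Q\sum_Uz_j\le Cw$. Comparing with independent bits of odds $w/(K+w)$, the entropy of $z_U$ under $Q$ is at most

$$w+Cw\ln(1+K/w)\le C\varepsilon\ln(1/\varepsilon)D.$$

This is the only use of the number of atoms.

Split $x-\mu=x^1+x^2$, where $x^2$ is the centered contribution of the true atoms with $\pi_k<\varepsilon$. By (8), $\mathbb E|x^2|^2\le C\varepsilon D$, and $x^1$ is sub-Gaussian with variance proxy $C\ln(1/\varepsilon)$. By (7) with linear $F$,

$$|\mathbb E[x^1|z_U=u]|^2\le C\ln(1/\varepsilon)\ln\big(1/Q(z_U=u)\big).$$

Therefore $m=\mathbb E[x-\mu|z_U]$ has $\mathbb E|m|^2\le C\sqrt\varepsilon D$.

**Step 3: making the atoms in $T$ independent.** We use the sequential coupling of Marton (1986). Draw $z_U$ from $Q$. For $j\in T$ in order, let $q_j$ be the $Q$-probability that $z_j=1$ given the coordinates already drawn. With independent uniform variables $u_j$, set $z_j=\mathbb I(u_j\le q_j)$ and $z_j'=\mathbb I(u_j\le p_j)$. Finally, draw $(x,g,e)$ given $z$ as in (9). Then $z'$ is independent of $z_U$, and $g$ is independent of $(z,z')$.

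With $\delta_j=q_j-p_j$, we have $\sum_T(z_j-p_j)b_j=y+B+M$, where

$$y=\sum_T(z_j'-p_j)b_j,\qquad B=\sum_T\delta_jb_j,\qquad M=\sum_T(z_j-z_j'-\delta_j)b_j.$$

The terms of $M$ are martingale differences, so $\mathbb E|M|^2\le\sum_T\mathbb E|\delta_j|\,|b_j|^2$.

The chain rule gives $\sum_T\mathbb E\,\text{KL}(q_j\|p_j)\le G$. For every real $t$, (7) gives $\delta_jt\le\text{KL}(q_j\|p_j)+p_j(e^t-1-t)$. Hence, for random variables $\zeta_j$ with arbitrary dependence,

$$\sum_T\mathbb E|\delta_j\zeta_j|\le\frac G\varepsilon+\frac2\varepsilon\sum_Tp_j\big(\mathbb E\cosh(\varepsilon\zeta_j)-1\big).\tag{13}$$

We take $R^2\zeta_j$ to be each of $|b_j|^2$, $\langle b_j,y\rangle$, $\langle b_j,x-\mu\rangle$ and $\langle b_j,m\rangle$. In every case,

$$\mathbb E\cosh(\varepsilon\zeta_j)-1\le C\varepsilon^2|b_j|^2/R^2.$$

The first case is immediate. In the second and third, $\zeta_j$ is a sum of independent centered terms, each Gaussian or bounded by $C$, with total variance at most $C|b_j|^2/R^2\le C$. The fourth follows from the third by Jensen's inequality. By (12), the right side of (13) is at most $C\varepsilon w$, so

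$$\mathbb E|M|^2+\big|\mathbb E\langle B,x-\mu-m-y\rangle\big|\le C\varepsilon D.\tag{14}$$

By (9), $\Pi(x-\mu)=y+\Pi g+\Theta+M+\Pi e$, where $\Theta$ lies in the range of $\Pi$ and $\Theta-B$ is a function of $z_U$. The vector $x-\mu-m-y-g$ has mean zero given $z_U$, and $g$ is independent of $B$. Therefore

$$\mathbb E|\Theta|^2=\mathbb E\langle B,x-\mu-m-y\rangle+\mathbb E\langle\Theta,m-M-e\rangle.$$

Step 2, (14) and the Cauchy–Schwarz inequality give $\mathbb E|\Theta|^2\le C\sqrt\varepsilon D$. The component of $x-\mu-g$ in the kernel of $\Pi$ has mean square at most $Cw$. Thus $r=x-\mu-y-g$ satisfies $\mathbb E|r|^2\le C\sqrt\varepsilon D$.

**Step 4: the covariance.** If $v$ is a unit eigenvector of $\text{Cov}(y)$ with eigenvalue $\lambda>4v_0$, then $\mathbb E\langle v,r\rangle^2\ge(\sqrt\lambda-\sqrt{v_0})^2\ge\lambda/4$. The number of such eigenvalues and their sum are therefore both at most $C\sqrt\varepsilon D$. Add these eigenvectors to the kernel of $\Pi$, and choose $\varepsilon$ with $C\sqrt\varepsilon\le\delta$. $\square$

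### A3. Proof of Lemma 2

We again assume $p_j\le1/2$. We detect atoms through the complex zeros of moment generating functions, as in classical decomposition theory (Linnik & Ostrovskii, 1977).

**A one-dimensional claim.** Let

$$\xi=\sum_k(z_k-\pi_k)s_k+g_1,\qquad Y=\sum_j(z_j'-p_j)t_j+g_2$$

each be a finite sum of independent terms with variance at most $5v_0$, where $g_1,g_2$ are standard normal. For every $\eta'>0$ there is $\delta'>0$ such that the following holds. If $\max_k|s_k|\le s+\delta'$ and some coupling has $\mathbb E(\xi-Y)^2\le\delta'$, then:

1. Every $j$ with $p_j\ge1/5$ has $|t_j|\le s+\eta'$.
2. If some $k$ has $\pi_k\in[1/4,3/4]$ and $|s_k|\ge s-\delta'$, then some $j$ has $p_j\ge1/5$ and $|t_j|\ge s-\eta'$.

To prove this, take a sequence of counterexamples with $\delta'\to0$. For each real $\lambda$, $\mathbb Ee^{\lambda\xi}$ is bounded along the sequence.

The variance bound gives $\sum_{|t_j|>r}p_j\le C/r^2$ and $\sum_{|t_j|>r}p_j|t_j|\le C/r$. Consider the event that exactly one of these large terms is on, and the remaining terms of $Y$ total at most $r/4$ in absolute value. For $r$ above a constant, this event shows that

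$$\sum_{|t_j|>r}p_j\le2\,\mathbb P(|Y|>r/2)\le2\,\mathbb P(|\xi|>r/4)+C\delta'.\tag{15}$$

Delete from $Y$ the terms with $|t_j|>\sqrt{\ln(1/\delta')}$. Their sum tends to zero in probability. For the remaining terms, summing (15) over unit intervals shows that $\sum_jp_jt_j^2e^{\lambda|t_j|}$ is bounded for each $\lambda$. The moment generating functions of $\xi$ and the reduced $Y$ are thus entire and locally uniformly bounded. Along a subsequence, both converge locally uniformly. Their limits agree on the imaginary axis, so they equal one entire function $F$, with $F(0)=1$.

A Bernoulli term with probability $p$ and coefficient $t\ne0$ contributes exactly the zeros

$$\frac{\ln((1-p)/p)+\mathrm i(2n+1)\pi}{t},\qquad n\in\mathbb Z.\tag{16}$$

By Hurwitz's theorem applied to $\xi$, the function $F$ has no zeros with $|\text{Im}\,\zeta|<\pi/s$. A term violating the first assertion has $|t_j|\le C$ by the variance bound, so it was not deleted. It gives a bounded sequence of zeros with $|\text{Im}\,\zeta|\le\pi/(s+\eta')$, which is a contradiction.

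Under the hypothesis of the second assertion, $F$ has a zero with $|\text{Im}\,\zeta|=\pi/s$ and $|\text{Re}\,\zeta|\le(\ln3)/s$. By Hurwitz's theorem, it is a limit of zeros (16) of terms of $Y$. Eventually $|2n+1|=1$, since otherwise the zeros of the same terms with $n=0$ would accumulate in the zero-free strip. Hence $|t_j|\to s$ and $(1-p_j)/p_j\le3+o(1)$. This proves the claim.

**Matching atoms.** Take $\eta'<s/2$, and write $b_j=\Pi a_j$ and $u_k=\omega_k/|\omega_k|$. Call a unit vector $u$ *good* if $\mathbb E\langle u,x-\mu-y-g\rangle^2\le\delta'$. By (R1), the claim applies to $\langle u,x-\mu\rangle$ and $\langle u,y+g\rangle$ for every good $u$.

Let $T'=\{j\in T:p_j\ge1/5,\ |b_j|\ge s/2\}$. By (R2) and the bound on $\text{Cov}(y)$,

$$\sum_{k\in\mathcal C}u_ku_k^T\preceq CI,\qquad\sum_{j\in T'}b_jb_j^T\preceq CI.$$

So at most $C\delta D/\delta'$ of these directions $u_k$ and $b_j/|b_j|$ fail to be good. Also, each $j\in T'$ has $|\langle b_j,u_k\rangle|\ge s/2$ for at most $C$ indices $k\in\mathcal C$.

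Apply the second assertion in direction $u_k$, and then the first in the direction of the resulting $b_j$. For all but $C\delta D/\delta'$ indices $k\in\mathcal C$, we obtain $j$ with

$$p_j\ge1/5,\qquad|\langle b_j,u_k\rangle|\ge s-\eta',\qquad|b_j|\le s+\eta'.$$

Then $\min_\pm|b_j\pm\omega_k|^2\le C\eta'$. Choosing $\eta'$ and then $\delta$ small finishes the proof. $\square$

### A4. Proof of Lemma 3

We may assume $G=G(\mathcal A)\le D$. The constants below do not depend on $\eta$, which we take small.

**Step 1: an interacting set of atoms.** By (R1), different common atoms are matched to different $j$. Let $S$ be the set of these $j$. Then $\Pi A_S=\Omega+E$, where $\Omega$ holds the matched true atoms with signs, $\|\Omega\|\le C$ and $\|E\|_F^2\le C\eta D$. Add the $\lfloor\eta D\rfloor$ leading left singular vectors of $E$ to the kernel of $\Pi$. With this new projection, $B=\Pi A_S$ satisfies $\|B\|\le C$ and $\|B-\Omega\|_F^2\le C\eta D$.

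Let $J$ be $B^TB$ with its diagonal set to zero. Each row of the Gram matrix of the common atoms has norm at most $C$, so the unmatched atoms account for at most $C\eta D$ of the sum in (R3). Also $\|B^TB-\Omega^T\Omega\|_F^2\le C\eta D$. Hence

$$\|J\|\le C,\qquad\|J\|_F^2\ge cD.\tag{17}$$

**Step 2: reduction to their posterior.** Define $\tilde P$ like $P_{\mathcal A}$, except that the component of $x$ in the kernel of $\Pi$ is an independent Gaussian with mean $(I-\Pi)\mu$ and identity covariance. Then $\ln(dP_{\mathcal A}/d\tilde P)\le\frac12|(I-\Pi)(x-\mu)|^2$, so

$$\text{KL}(Q_{\mathcal A}\|\tilde P)\le G+C\eta D.$$

Given $(x,z_{S^c})$, the law of $z_S$ under $Q_{\mathcal A}$ is a product measure. Under $\tilde P$ it is $\nu(z)\propto\exp(h^Tz-\frac12z^TJz)$, where

$$h=\text{logit}\,p_S+B^T(x-A_{S^c}z_{S^c})-\tfrac12\text{diag}(B^TB).$$

We have $\mathbb E|x-Az|^2\le2(f_*+G)\le CD$ and $B^TA_S=B^TB$. Thus $|h|^2\le CD$ with $Q_{\mathcal A}$-probability at least $1/2$. We show next that for such $h$, every product measure $q$ has $\text{KL}(q\|\nu)\ge cD$. The chain rule then gives $G+C\eta D\ge cD/2$, which proves the lemma.

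**Step 3: the mean-field error.** A minimizing $q$ has means $\phi_j\in(0,1)$ satisfying $\text{logit}\,\phi=h-J\phi$. With $\xi=z-\phi$, it follows that

$$\text{KL}(q\|\nu)=\ln\mathbb E_qe^{-\xi^TJ\xi/2}.$$

Since $|\text{logit}\,\phi|^2\le CD$, at most $CD/\tau^2$ indices have $|\text{logit}\,\phi_j|>\tau$. Deleting them lowers $\|J\|_F^2$ by at most $CD/\tau^2$. Taking $\tau$ to be a large constant and setting $v_j=\phi_j(1-\phi_j)$, we get $\sum_{j,l}v_jv_lJ_{jl}^2\ge cD$ from (17). Choose a partition $S=S_1\cup S_2$ for which $S_1\times S_2$ carries at least a quarter of this sum.

For $l\in S_2$, let $\zeta_l=\sum_{j\in S_1}J_{lj}\xi_j$, and let $\chi_l$ be $\zeta_l$ clipped to $[-1,1]$. Under $q$ we have $\mathbb E\zeta_l^4\le C\,\mathbb E\zeta_l^2$, and hence $\mathbb E\chi_l^2\ge c\,\mathbb E\zeta_l^2$.

For $0<t<1$, define $q'$ by drawing $z_{S_1}$ from $q$, and then drawing the $z_l$, $l\in S_2$, independently with means $\phi_l-tv_l\chi_l$. Put $\Sigma=\sum_{l\in S_2}v_l\mathbb E\chi_l^2\ge cD$. Bounding KL by the $\chi^2$ divergence, and using $\chi_l\zeta_l\ge\chi_l^2$, gives

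$$\text{KL}(q'\|q)\le t^2\Sigma,\qquad\mathbb E_{q'}\big[-\tfrac12\xi^TJ\xi\big]\ge(t-t^2\|J\|)\Sigma.$$

For a small constant $t$, (7) now gives $\text{KL}(q\|\nu)\ge cD$. $\square$

### A5. Proof of the Upper Bound in Theorem 2

Let $b_0\le b\le D^{1/25}$, where $b_0$ is a large constant. We construct a dictionary with at most $De^{C'b}$ atoms and $G\le CD/b$, for a constant $C'\ge1$. The bound follows by taking $b=\ln(K/D)/C'$. If this value is below $b_0$, then $\Lambda_K\le C$ and the empty dictionary suffices.

Put $\ell=\ln b$, $L=\lceil D/b\rceil$ and $u=Db^{-6}$. Let $M=\{k:1/b\le\pi_k\le1-1/b\}$, let $\Omega$ hold these true atoms, and let $z$ be their indicators. By (8), $|M|\le C\ell D$ and $\|\Omega\|^2\le C\ell$. We can write

$$x=\mu'+x'+x'',\qquad x'=\Omega z+g,$$

where $g$ is the noise, $\mu'$ is constant with $|\mu'|^2\le CD$, and $x''$ is centered and independent of $x'$ with $\mathbb E|x''|^2\le CL$.

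For $S\subseteq M$, define the information density

$$\imath(S)=\ln\frac{p(z_S|x')}{p(z_S)}=\ln\frac{p(x'|z_S)}{p(x')}.$$

Let $S_t$ contain each index independently with probability $t$, and set $\psi(t)=\mathbb E\,\imath(S_t)$. This function is nondecreasing, with $\psi(0)=0$. Adding $x''$ cannot decrease differential entropy, so $\psi(1)\le f_*-D/2$.

Let $J$ be $\Omega^T\Omega$ with zero diagonal, so that $\|J\|\le C\ell$. Put

$$h_k=\langle\omega_k,x'\rangle-(Jz)_k=\langle\omega_k,g\rangle+|\omega_k|^2z_k.$$

Then $\mathbb P(z_k=1|x',z_{-k})=\sigma_k(h_k)$, where $\text{logit}\,\sigma_k(h)=h-|\omega_k|^2/2+\text{logit}\,\pi_k$.

**Step 1: $\psi$ lies strictly below its chord.** We show that

$$\psi(t)\le t\psi(1)-c\ell^{-4}D\,t(1-t).\tag{18}$$

Let $\mathcal F$ be generated by $(x',S_t,z_{S_t})$. Let $\Gamma=\mathbb E\,\text{Cov}(z|\mathcal F)$, with off-diagonal part $\Gamma^\circ$. Differentiating the polynomial $\psi$, and then applying Pinsker's and Jensen's inequalities to the conditional mutual informations, gives

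$$\psi''(t)=\sum_{k\ne l}\mathbb E\,I(z_k;z_l\,|\,x',z_{S_t\setminus\{k,l\}})\ge8\|\Gamma^\circ\|_F^2.$$

Let $t\le1/2$. For $k\in\mathcal C$ we have $\Gamma_{kk}\ge\frac12\mathbb E[\sigma_k(h_k)(1-\sigma_k(h_k))]\ge c$. By (R3) and the Cauchy–Schwarz inequality,

$$\sum_{k\in\mathcal C}\mathbb E\,\text{Var}(h_k|\mathcal F)=\sum_{k\in\mathcal C}(J\Gamma J)_{kk}\ge cD-C\ell^2\sqrt D\,\|\Gamma^\circ\|_F,\tag{19}$$

$$\sum_{k\in\mathcal C}\mathbb E\,\text{Cov}(z_k,h_k|\mathcal F)=-\sum_{k\in\mathcal C}(J\Gamma^\circ)_{kk}\le C\ell\sqrt D\,\|\Gamma^\circ\|_F.\tag{20}$$

Define $\mathcal F_k$ like $\mathcal F$, with $S_t\setminus\{k\}$ in place of $S_t$. Let $h_k'$ be a conditionally independent copy of $h_k$ given $\mathcal F_k$. For each $\tau\ge1$,

$$\mathbb E\,\text{Cov}(z_k,h_k|\mathcal F)=\tfrac{1-t}2\,\mathbb E\big[(\sigma_k(h_k)-\sigma_k(h_k'))(h_k-h_k')\big]\ge c_\tau\big(\mathbb E\,\text{Var}(h_k|\mathcal F)-C/\tau^2\big).$$

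Here we used that $\sigma_k$ is increasing with slope bounded below on $[-\tau,\tau]$, that $\mathbb Eh_k^4\le C$, and that $\mathcal F_k\subseteq\mathcal F$.

Take $\tau$ to be a large constant. If the last term in (19) is at most half of the first, the left side of (20) is at least a constant times $D$. In either case, $\|\Gamma^\circ\|_F\ge c\ell^{-2}\sqrt D$. Thus $\psi''\ge c\ell^{-4}D$ on $[0,1/2]$. Since $\psi''\ge0$ everywhere, (18) follows from

$$t\psi(1)-\psi(t)\ge t(1-t)\int_0^1v(1-v)\psi''(v)\,dv.$$

**Step 2: fluctuations over $S_t$.** By the Gaussian Poincaré and Chebyshev inequalities,

$$\sum_{k\in M}\exp\big(\langle\omega_k,g\rangle^2/16s^2\big)\le C\ell D\tag{21}$$

except with probability $C/D$. Fix $(x',z)$ satisfying (21). Write $\mathbb E_S$ for expectation over $S_t$ alone, and let $\hat\psi(t)=\mathbb E_S\,\imath(S_t)$.

For $k\notin S$, let

$$d_k=\imath(S\cup\{k\})-\imath(S)=\ln\frac{p(z_k|x',z_S)}{p(z_k)}\le\ell.$$

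If $\tilde z\sim p(\cdot|x',z_S)$, the formula for $\sigma_k$ and Jensen's inequality give $d_k\ge-\mathbb E_{\tilde z}|h_k+(J(z-\tilde z))_k|-C$. Since $z-\tilde z$ vanishes on $S$,

$$\sum_{k\notin S}d_k^2\le C\ell^2W,\qquad W=\sum_{k\notin S}\big(1+\langle\omega_k,g\rangle^2/16s^2\big).$$

By (21), $\ln\mathbb E_Se^W\le C(1-t)\ell D$.

Suppose $Y$ equals $e^a$ or $e^{a+v}$ with probabilities $1-t$ and $t$, where $v\le1$. The bound $\text{Ent}(Y)\le\mathbb E[Y\ln(Y/y_0)-Y+y_0]$, with $y_0$ equal to either value, gives $\text{Ent}(Y)\le\min(t,1-t)e^av^2$. Subadditivity, followed by (7), therefore gives for $0<\lambda\le1/\ell$

$$\text{Ent}(e^{\lambda\imath})\le Ct\lambda^2\ell^2\,\mathbb E_S[e^{\lambda\imath}W]\le Ct\lambda^2\ell^2\big(\text{Ent}(e^{\lambda\imath})+\mathbb E_Se^{\lambda\imath}\,\ln\mathbb E_Se^W\big).$$

For $\lambda\le c/\ell$, we can absorb the entropy term on the right. Herbst's argument yields

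$$\ln\mathbb E_Se^{\lambda\imath(S_t)}\le\lambda\hat\psi(t)+C\ell^3D\,t(1-t)\lambda^2.\tag{22}$$

**Step 3: fluctuations over $(x',z)$.** Each $\imath(S)$ is a difference of two terms of the form $F(y)$, where $y=\Omega_Tz_T+g$ for some $T\subseteq M$ and $F$ is the log density of $y$. We have $\nabla F(y)=-\mathbb E[g|y]$ and $\nabla^2F\succeq-I$. Hence $\mathbb E|\nabla F|^2\le D$ and

$$F(y)-F(y\pm\omega_k)\le|\langle\nabla F(y),\omega_k\rangle|+|\omega_k|^2/2.$$

The one-sided Efron–Stein inequality and the Gaussian Poincaré inequality give $\text{Var}\,\imath(S)\le C\ell D$. The same bound holds for $\text{Var}\,\hat\psi(t)$.

Apply Chebyshev's inequality on a grid of mesh $b^{-7}$. Between grid points, use $\hat\psi'\le\ell|M|$ and the monotonicity of $\psi$. We obtain

$$\hat\psi(t)\le\psi(t)+u/4\quad\text{for all }t,\tag{23}$$

except with probability $C\ell b^{19}/D\le b^{-4}$.

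**Step 4: choosing the blocks.** Assign each index of $M$ independently and uniformly to one of $L$ blocks. For a set $B$ of blocks, write $\imath(B)$ for the value of $\imath$ on their union. This union has the law of $S_{|B|/L}$. Put $r=\psi(1)/L\le Cb$, and define

$$\mathcal G=\Big\{(x',z):\ |x'-\Omega z|^2\le D+L,\ \ \sum_Be^{\imath(B)-r|B|}\le e^u\Big\}.$$

The first condition fails with probability at most $2D/L^2\le b^{-4}$. Fix $(x',z)$ satisfying (21) and (23), and take $\lambda=c\ell^{-7}$ with $c$ small. Since $\lambda\le1$, (18) and (22) give, on averaging over the partition,

$$\begin{aligned}\mathbb E\Big(\sum_Be^{\imath(B)-r|B|}\Big)^\lambda&\le e^{\lambda u/4}\sum_B\exp\big\{-c\ell^{-11}b\min(|B|,L-|B|)\big\}\\&\le2\exp\big(\lambda u/4+Le^{-\sqrt b}\big)\le e^{\lambda u/2}.\end{aligned}$$

The second condition then fails with probability at most $e^{-\lambda u/2}\le b^{-4}$.

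Let $m_0$ count the indices in blocks of size greater than $b^2$. The mean block size is at most $C\ell b$, so a Chernoff bound gives $\mathbb Em_0\le|M|e^{-b}$. By Markov's inequality, we can fix a partition with

$$\mathbb P(\mathcal G^c)\le Cb^{-4},\qquad m_0\le L/\ell.$$

**Step 5: the code.** For each block, draw a list of $n_0=\lceil e^r\rceil$ independent patterns from the prior law of $z$ on that block. Choosing one entry from each list gives $n_0^L$ candidates for $z$. Following Frieze (1990), we combine a second moment bound with concentration.

Fix $x'$ with $a=\mathbb P(\mathcal G|x')\ge1/2$. This excludes a set of probability at most $Cb^{-4}$. Let

$$Y=n_0^{-L}\sum_{\text{candidates }z}\frac{p(x'|z)}{p(x')}\,\mathbb I\big((x',z)\in\mathcal G\big).$$

Then $\mathbb EY=a$. Given one candidate, another that uses the same list entries exactly on $B$ has expected likelihood ratio $e^{\imath(B)}$. There are at most $n_0^{L-|B|}$ such candidates. The definition of $\mathcal G$ gives $\mathbb EY^2\le ae^u$, so $\mathbb P(Y>0)\ge e^{-u}/2$.

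Let $d$ be the least number of lists that must be replaced to make $Y>0$. The bounded differences inequality gives $\mathbb P(d=0)\le\exp(-2(\mathbb Ed)^2/L)$. Hence

$$\mathbb Ed\le\sqrt{Lu}\le Lb^{-5/2}.$$

By the definition of $d$, there is a $\hat z$ with $(x',\hat z)\in\mathcal G$ that agrees with a listed pattern in all but at most $d$ blocks.

The dictionary has three kinds of atoms:

- for each list entry, the sum of the true atoms that it turns on, with odds $p/(1-p)=1/n_0$;
- each $\omega_k$ with $k\in M$, with odds $b^{-2}$;
- the vector $\mu'$, with weight $1/2$.

There are at most $De^{C'b}$ atoms. Each has squared norm at most $CD$, since no block is larger than $\max(b^2,L/\ell)$.

Represent $\mu'+\Omega\hat z$ using a list entry where one is available, and true atoms in the other blocks. The corresponding indicator distribution in (5) gives

$$f_{\mathcal A}(x)\le\tfrac12|x'-\Omega\hat z+x''|^2+L(1+\ln n_0)+|M|b^{-2}+2\ell(db^2+m_0)+\ln2.$$

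Since $x''$ is centered and independent of $(x',\hat z)$, the conditional mean of the right side given $x'$ is at most $D/2+\psi(1)+CL\le f_*+CL$.

For the excluded $x'$, turning every atom off gives $f_{\mathcal A}(x)\le\frac12|x|^2+CL$. By the Cauchy–Schwarz inequality, this case contributes at most $CL$ to the mean. Thus $G(\mathcal A)\le CL$ on average over the lists, and hence for some choice of them. $\square$

### A6. Proof of Theorem 1

An atom outside $H^*$ appears in the data with probability at most $CD/N$. We may therefore condition on a regular $H^*$ and take the $x_n$ to be i.i.d. from it. Call a quantity *negligible* if it is $o(ND/\ln N)$, uniformly over $K\le\sqrt N$. We omit the constant $-\frac{ND}2\ln2\pi$ from $\mathcal L$ and all log likelihoods.

**Step 1: placing $q(H)$ near a dictionary.** Given $\mathcal A$ with $m\le N$ atoms, fix $C_1=m$ and $C_2=\dots=C_R=0$ in (1), where $R=\lceil C\ln N\rceil$. For the atoms of the first round, take

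$$q(\pi_j)=\text{Beta}\big(1+Np_j,\,1+N(1-p_j)\big),\qquad q(\omega_j)=\mathcal N\big(a_j,\ s^2I/(DN)\big).$$

Leave all other variables at their priors. The Poisson and Gaussian formulas, with Stirling's formula for the beta factors, bound the divergence of this factorized $q(H)$ from the prior by

$$\text{cost}(\mathcal A)=CD\ln N\,\Big(1+\sum_j(1+|a_j|^2)\Big).$$

The digamma bounds give $\mathbb E_q\ln\pi_j\ge\ln p_j-2/N$, and likewise for $1-\pi_j$. The Gaussian variances lower the expected log likelihood by at most $Cm$. An atom in round $i>R$ has $-\mathbb E\ln(1-\pi_k)\le\alpha^{-1}(\alpha/(1+\alpha))^{i-1}$ by convexity, so keeping all later atoms off costs at most one in total. After enlarging the constant in the cost, any choice of $q(z_n)$ on the first $m$ atoms gives

$$\mathcal L(Q)\ge\sum_n\mathbb E_q\ln\frac{p(x_n,z_n|\mathcal A)}{q(z_n)}-\text{cost}(\mathcal A).\tag{24}$$

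**Step 2: the evidence and part (c).** Apply (24) with $\mathcal A=H^*$, which has at most $CD\ln N$ atoms, and with $q(z_n)=p(z_n|x_n,H^*)$. This gives

$$\ln p(X)\ge\mathcal L(Q)\ge\ln p(X|H^*)-CD^2\ln^2N.$$

By Markov's inequality, $\ln p(X)\le\ln p(X|H^*)+\ln D$ with probability at least $1-1/D$. This proves (c).

Jensen's inequality gives $0\le-\ln p(x|H^*)\le|x|^2+CD$. By Chebyshev's inequality, $\ln p(X)+Nf_*$ is therefore negligible with probability tending to one.

**Step 3: the upper bound in (a).** Since $\Lambda_{2K}\le2\Lambda_K$, it suffices to treat powers of two. Take the dictionary from Appendix A5. Its cost is at most $CKD^2\ln N$, which is negligible. It satisfies $0\le f_{\mathcal A}(x)\le|x|^2+CD$, so

$$\sum_nf_{\mathcal A}(x_n)\le N\big(f_*+G(\mathcal A)\big)+DN^{3/4}$$

except with probability $CN^{-1/2}$. A union bound over $K$, (24) and Step 2 give the result.

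**Step 4: a uniform lower bound.** Let $\bar f_{\mathcal A}=\min(f_{\mathcal A},C'D)$ for a large constant $C'$. We claim that every dictionary with at most $2K$ atoms satisfies

$$\mathbb E\bar f_{\mathcal A}(x)\ge f_*+cD/\Lambda_K.\tag{25}$$

We may assume $\mathbb E\bar f_{\mathcal A}\le f_*+D$. Then some $x_0$ has $|x_0|^2\le CD$ and $f_{\mathcal A}(x_0)\le CD$, with $C$ independent of $C'$. By (5), $\sqrt{2f_{\mathcal A}}$ is 1-Lipschitz, so $f_{\mathcal A}(x)\le2|x|^2+CD$. For large $C'$, this gives

$$\mathbb E[f_{\mathcal A}-\bar f_{\mathcal A}]\le2\sqrt{\text{Var}|x|^2}\le C\sqrt D.$$

Now (25) follows from Theorem 2.

Consider dictionaries with at most $2\sqrt N$ atoms, all of norm at most $N^2$. Round the coordinates of each $a_j$ to multiples of $N^{-2}$. Replace each $p_j$ by a multiple $p_j'$ of $N^{-2}$ with $p_j'\ge(1-1/N)p_j$ and $1-p_j'\ge(1-1/N)(1-p_j)$. These changes increase $\bar f_{\mathcal A}$ by at most two.

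There are at most $\exp(CD\sqrt N\ln N)$ rounded dictionaries. By Hoeffding's inequality, with probability tending to one, $\sum_n\bar f_{\mathcal A}(x_n)$ is within $CD(DN^{3/2}\ln N)^{1/2}$ of its mean for all of them. This is negligible because $D\le N^{1/4}$. Consequently, for all $K\le\sqrt N$ and all dictionaries with at most $2K$ atoms of norm at most $N^2$,

$$\sum_n\bar f_{\mathcal A}(x_n)\ge Nf_*+cND/\Lambda_K.\tag{26}$$

**Step 5: the lower bound in (a).** Let $Q\in\mathcal Q_\infty$ have $K_+(Q)\le K\le\sqrt N$. Put $m_k=\sum_n\phi_{nk}$ and $S=\{k:m_k\ge1\}$. Atom $k$ is used with probability at least $1-e^{-m_k}\ge\frac12\min(m_k,1)$. Hence $|S|\le2K$ and $\sum_{k\notin S}m_k\le2K$.

We have

$$-\mathcal L(Q)=\text{KL}(q(H)\|p(H))+\sum_n\mathbb E_{q(H)}\Big[\tfrac12\mathbb E_{\phi_n}\Big|x_n-\sum_kz_{nk}\omega_k\Big|^2+\sum_k\text{KL}(\phi_{nk}\|\pi_k)\Big].$$

All terms are nonnegative. We may assume that the first is at most $CND$, since otherwise Step 2 finishes the proof. Then (7) with $F=D|\omega_k|^2/4s^2$ gives $\mathbb E_q|\omega_k|^2\le CN$ for each $k$. With $q$-probability at least $1-1/N$, the dictionary $\mathcal A=(\pi_k,\omega_k)_{k\in S}$ therefore satisfies (26).

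Let $\epsilon_n=\min(1,\sum_{k\notin S}\phi_{nk})$. With probability at least $1-\epsilon_n$, independently of its coordinates in $S$, observation $n$ uses no atom outside $S$. The $n$th bracket is thus at least

$$(1-\epsilon_n)f_{\mathcal A}(x_n)\ge\bar f_{\mathcal A}(x_n)-C'D\epsilon_n.$$

Summing and using (26),

$$-\mathcal L(Q)\ge(1-1/N)\big(Nf_*+cND/\Lambda_K\big)-2C'DK.$$

Step 2 now gives $\Delta(Q)\ge cND/\Lambda_K$. Every $Q\in\mathcal Q_K$ has $K_+(Q)\le K$, so this completes (a).

**Step 6: part (b).** Let $c\le C$ be the constants in (a), and set $\beta=c/2C$. Put $K'=\min(K,\lfloor\sqrt N\rfloor)$. If $K_+(Q)\ge K'$, the bound is immediate. Otherwise, let $K''=\max(1,\lceil K_+(Q)\rceil)\le K'$. By (a),

$$cND/\Lambda_{K''}\le\Delta(Q)\le2CND/\Lambda_{K'}.$$

Thus $2+K''/D\ge(2+K'/D)^\beta$, which gives (b). $\square$
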